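# Simulating replicates of a network from one graph: Procedure and optimal graph size

Claude

*Autonomous unpublished manuscript*

**Abstract.** Some methods for graphon estimation require independent replicates of a graph on the same vertices, although often only one graph is observed. We ask how large that graph must be before replicates can be manufactured from it. For piecewise Lipschitz graphons, we show that simulating $T$ replicates on $n$ given vertices, with a small constant error in total variation, takes $(n^2T)^{18/13}+n^2T^{3/2}$ vertices, up to logarithmic factors. Two replicates therefore cost about $n^{36/13}$ vertices, whereas estimating their distribution costs at least order $n^3$. The optimal procedure selects a blockmodel and then copies edges within its cells instead of averaging them.

## 1 Introduction

A second observation of a network makes many statistical tasks easier. It gives unbiased estimates of squared edge probabilities, and it lets one graph choose a model that the other evaluates. In this paper we measure the value of such replicates in terms of vertices.

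We use the model of Airoldi, Costa and Chan (2013). A graphon is a measurable function $w:[0,1]^2\to[0,1]$, not necessarily symmetric. Vertices receive independent uniform labels $u_1,u_2,\dots$. Given the labels, each ordered pair $e=(i,j)$ with $i\ne j$ is an edge independently with probability
$$\theta_e=w(u_i,u_j).$$
*Replicates* are graphs drawn independently from the same labels. The stochastic blockmodel approximation (SBA) algorithm of those authors needs at least two. To compare it with single-graph methods, they give it two graphs with half as many vertices.

That convention suggests our problem: is there an exchange rate between replicates and vertices that is valid for every task? We observe one graph $G$ on $N$ vertices and know neither $w$ nor the labels. We must output $T$ graphs on the vertices $1,\dots,n$. A referee who knows $w$ and $u_1,\dots,u_n$ should be unable to tell them from true replicates. We prove that the smallest sufficient $N$ is
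$$(n^2T)^{18/13}+n^2T^{3/2}$$
up to logarithmic factors.

To our knowledge this question has not been studied. Zhang, Levina and Zhu (2017) and Issartel (2021) avoid the second graph for a specific purpose, the comparison of graphon slices. Gaussian and Poisson edges can be split into independent parts, but Bernoulli edges cannot (Dharamshi et al., 2025). Recent methods for binary networks therefore use dependent, perturbed copies (Ancell, Witten and Kessler, 2025; Wang and Wang, 2026). The obvious way to obtain replicates is to sample from an estimated graphon. The minimax mean squared error $(\log N)/N$ (Gao, Lu and Zhou, 2015; Klopp, Tsybakov and Verzelen, 2017) guarantees two replicates from order $n^4\log n$ vertices, and we show that no estimator of their distribution succeeds below order $n^3$.

Our criterion is a version of the deficiency of Le Cam (1964). The closest work is on sample amplification (Axelrod et al., 2020, 2022), which showed for i.i.d. data that simulating can be easier than learning. There, the output consists of new sampling units. Here, it must measure the same units again, and the difficulty comes from their latent labels.

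## 2 Simulating replicates: Procedure

### 2.1 Assumptions and accuracy criterion

Fix $L\ge1$ and $\gamma\in(0,1]$. A graphon belongs to $\mathcal W$ if $[0,1]$ can be partitioned into intervals of length at least $\gamma$ such that
$$|w(x,y)-w(x',y')|\le L(|x-x'|+|y-y'|)$$
on every product of two of these intervals. Positive constants $c,C$ depend at most on $L,\gamma$ and may change from line to line. Throughout,
$$N\ge n\ge2,\qquad T\ge2,\qquad M=n^2T,\qquad \ell=\log N.$$
The vertices $1,\dots,n$ are the *targets*, and $G_1,\dots,G_T$ are true replicates on them.

**Definition 1.** A *simulator* is a randomized map from $G$ to graphs $Y_1,\dots,Y_T$ on the targets. Its *error* is the supremum over $w\in\mathcal W$ of the total variation distance between the laws of
$$(u_1,\dots,u_n,Y_1,\dots,Y_T)\quad\text{and}\quad(u_1,\dots,u_n,G_1,\dots,G_T).$$
The infimum of the error over all simulators is $D(N,n,T)$.

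The labels are included because the usual losses, including those used for SBA, involve $w(u_i,u_j)$. For any procedure and any $[0,1]$-valued loss depending on $w$ and the target labels, passing to simulated replicates changes the risk by at most the error. Discarding data shows that $D$ is nonincreasing in $N$ and nondecreasing in $n$ and $T$.

### 2.2 Candidate blockmodels

We look for groups of pairs with nearly equal edge probabilities. Set
$$S=\lceil N^{1/3}\ell\rceil,\quad s=\lceil\max(N^{5/18}\ell,\,2\sqrt T)\rceil,\quad \lambda=\frac SN,\quad \eta=\frac{s^2}{S^2},\quad m=N^{2/3}\ell .$$
A *candidate* $z$ partitions the vertices into coarse blocks with sizes in $[S,2S)$, and partitions each coarse block into fine blocks with sizes in $[s,2s)$. There are at most $N^{2N}$ candidates. A *fine cell* is the set of pairs $(i,j)$, $i\neq j$, in a product of two fine blocks. *Coarse cells* are defined likewise.

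Assign every pair independently and uniformly to one of three sets $E_1,E_2,E_3$. The first set provides a pilot estimate. Let $b_e^z$ be the average of $G$ over the part of $E_1$ in the coarse cell of $e$, or zero if that part is empty. Put $V_e^z=b_e^z+\lambda$. On a fine cell $F$ these quantities are constant, and we write $b_F,V_F$.

We call $z$ *admissible* if
$$\sum_{e\in F\cap E_2}G_e\le mV_F\quad\text{for every fine cell }F,\tag{1}$$
and the same holds when the entire construction is applied to $1-G$.

### 2.3 Comparing two candidates

The variation of $\theta$ within a cell involves the squares $\theta_e^2$, which have no unbiased estimator from one graph. However, these squares cancel when two candidates are compared using the same weights. For candidates $z,z'$ we use
$$\omega_e=\omega_e^{z,z'}=\frac1{V_e^z+V_e^{z'}} .$$
The score of $z$ is
$$\widehat J(z;\omega)=\sum_F\Big\{\sum_e\omega_e(b_F^2-2b_FG_e)-\frac1{\Omega_F}\sum_{e\ne f}\omega_e\omega_f(G_e-b_F)(G_f-b_F)\Big\}.\tag{2}$$
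Here $F$ ranges over the fine cells of $z$, the pairs $e,f$ range over $F\cap E_2$, and
$$\Omega_F=\sum_e\omega_e+\frac{\eta s^2}{V_F}.$$

The *regret* of $z$ is the largest value of $\widehat J(z;\omega^{z,z'})-\widehat J(z';\omega^{z,z'})$, over all admissible $z'$ and over both data sets $G$ and $1-G$. Selection by pairwise comparisons follows Le Cam and Birgé (see Birgé, 1983). Weighted quadratic statistics with the diagonal removed are familiar from distribution testing (Chan et al., 2014).

### 2.4 Main algorithm

**Algorithm 1: Simulation by copying within cells**

1. Choose $\widehat z$ uniformly among the admissible candidates of smallest regret.
2. For each target pair $e$, sample $f(e,1),\dots,f(e,T)$ uniformly without replacement from the part of $E_3$ in the fine cell of $e$.
3. Output $Y_t[e]=G_{f(e,t)}$.

If a step is impossible, or if two targets share a fine block, output empty graphs. Step 1 is an exhaustive search. The algorithm does not use $L$ or $\gamma$.

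## 3 Simulating replicates: Theory

This section states the results and explains the ideas. Complete proofs are in the appendices.

### 3.1 Accuracy of the algorithm

Let
$$h^2(p,p')=(\sqrt p-\sqrt{p'})^2+(\sqrt{1-p}-\sqrt{1-p'})^2$$
be the squared Hellinger distance between Bernoulli laws. We measure the heterogeneity of a candidate by
$$H(z)=\frac1{N(N-1)}\sum_F\frac1{|F|}\sum_{e,f\in F}h^2(\theta_e,\theta_f).$$

**Theorem 1.** Let $w\in\mathcal W$, $N\ge C$ and $T\le N^{2/3}$. With probability at least $1-1/N$, the candidate $\widehat z$ exists and $H(\widehat z)\le Cs/N$.

The proof only has to control comparisons with one oracle candidate, obtained by sorting the labels. In each such comparison the oracle's pilot estimate enters the weights. This keeps the noise under control even when the other pilot is wrong.

**Theorem 2.** For all $N,n,T$,
$$D(N,n,T)^2\le CM\Big(\frac{\log N}{N^{13/18}}+\frac{\sqrt T}{N}\Big).$$

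### 3.2 The number of vertices required

Both terms in Theorem 2 are needed, even for graphons that are Lipschitz on the whole square.

**Theorem 3.** There is an absolute constant $c>0$ such that $D(N,n,T)\ge c$ whenever
$$N^{13/18}\log N\le cM\qquad\text{or}\qquad N\le cM\sqrt T .$$

Solving the conditions of Theorems 2 and 3 for $N$ gives the exchange rate.

**Corollary 1.** Fix a sufficiently small $\varepsilon>0$. The smallest $N$ with $D(N,n,T)\le\varepsilon$ satisfies
$$c\Big\{\Big(\frac M{\log M}\Big)^{18/13}+M\sqrt T\Big\}\le N\le C_\varepsilon\Big\{(M\log M)^{18/13}+M\sqrt T\Big\}.$$

Here is an informal account of the exponent. Take a random pattern of bumps with height and width $\delta\approx1/M$. True replicates sometimes put an edge on a bump, and never put one where $w=0$. To imitate them, a simulator has to find a second pair lying on the same bump as a target pair.

Now cover half of the square with a random mask of larger bumps, with height and width $\lambda\approx N^{-2/3}$. Each of these produces only $O(1)$ edges, so the mask cannot be located reliably. Against this background, the information about a vertex's position in the fine pattern is of order $N^3\delta^6/\lambda^2$. This equals one at $\delta=N^{-13/18}$. Hiding a light signal behind a heavier component is also the idea of the lower bounds for closeness testing (Batu et al., 2013; Valiant, 2011).

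### 3.3 Comparison with estimation

Let $P_u$ be the conditional law of $(G_1,\dots,G_T)$ given the labels.

**Theorem 4.** There is an absolute constant $c>0$ such that, if $N\le cM^{3/2}$, every estimator $\widehat P$ computed from $G$ satisfies
$$\sup_{w\in\mathcal W}\mathbb E\,\mathrm{TV}(\widehat P,P_u)\ge c.$$

Simulation therefore needs fewer vertices than estimation, by a factor of at least $n^{3/13}$ up to logarithms. Taking $n=2$ and $T$ of order $N^{2/3}$ also shows that no estimator of $\theta$ has worst-case mean $h^2$-error $o(N^{-2/3})$. For fixed $T$, Theorem 1 nevertheless finds cells that are homogeneous to order $N^{-13/18}\log N$. One can identify pairs with equal edge probabilities more accurately than one can estimate those probabilities.

The polynomial gap comes from probabilities near zero and one.

**Theorem 5.** Define $D_0$ like $D$, using only the graphons in $\mathcal W$ with $1/4\le w\le3/4$. Sampling from an estimate gives $D_0^2\le CM(\log N)/N$. Conversely, $D_0\ge c$ whenever $N\le cM$.

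## 4 Concluding remarks

One graph can replace two replicates on $n$ given vertices, for all tasks at once, when it has about $n^{36/13}$ vertices. This exponent cannot be lowered. A particular task, such as minimizing mean absolute error, may have a much cheaper exchange rate.

The results are asymptotic, and Algorithm 1 is not a practical method. We have not determined the exact logarithmic factors or the exchange rate for polynomial-time simulators. The rate for a referee who is not given the target labels is also open.

## A Proofs for Section 3.1

Assume that $N$ is large and $T\le N^{2/3}$. Outside this range Theorem 2 follows from $D\le1$. Put
$$\beta=\frac m{\eta s^2},\qquad \Lambda=N^2\eta\lambda=\frac{s^2}\lambda .$$
Since $N^{5/18}\ell\le s\le3N^{1/3}$, we have
$$\eta\le1\le\eta s^2,\qquad s^2=o(m),\qquad\beta\ge1/\eta,\qquad m\lambda\ge\ell^2,\qquad N\ell^2\beta\le C\Lambda.\tag{3}$$
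The last inequality holds because $N\ell^2\beta/\Lambda=\ell^2mS^3/s^6\le CN^{5/3}\ell^6/s^6$. Every candidate has at most $N^2/s^2$ fine cells, each containing at most $4s^2$ pairs.

Define the oracle candidate $z^*$ as follows. Sort the labels in each Lipschitz interval and cut them into consecutive coarse blocks. Then cut these into consecutive fine blocks. Write $b^*,V^*$ for its pilot quantities.

**Lemma 1.** With probability $1-O(N^{-2})$, the candidate $z^*$ exists and the following hold, both for $(G,\theta)$ and for $(1-G,1-\theta)$.

(a) On each fine cell of $z^*$, $\theta$ varies by at most $Cs/N$.

(b) For all vertex sets $B,B'$ of size at least $s$, each of $E_1,E_2,E_3$ contains at least $|B||B'|/4$ pairs of $B\times B'$.

(c) For all $e$, we have $(b_e^*-\theta_e)^2\le C\lambda(\theta_e+\lambda)$ and $c(\theta_e+\lambda)\le V_e^*\le C(\theta_e+\lambda)$.

(d) The candidate $z^*$ is admissible.

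*Proof.* By Chernoff bounds, the following hold except with probability $CN\exp(-cs)$. Each Lipschitz interval contains at least $S$ labels. Each subinterval of $[0,1]$ that starts at a label and has length $4s/N$ contains at least $2s$ labels, and likewise with $S$ in place of $s$. Thus $z^*$ exists, its fine blocks span at most $4s/N$, and its coarse blocks span at most $4\lambda$. This gives (a).

There are at most $N^{a+b}$ choices of $B,B'$ with sizes $a,b\ge s$. Each violates (b) with probability at most $3\exp(-cab)$. Since $s\gg\ell$, a union bound gives (b).

The pilot $b_e^*$ averages at least $S^2/4$ independent Bernoulli variables whose means are within $C\lambda$ of $\theta_e$. Since $\ell/S^2\le\lambda$, Bernstein's inequality and a union bound give the first part of (c). That part implies $|b_e^*-\theta_e|\le\theta_e/2+C\lambda$, which gives the second.

Given the pilot, the sum in (1) has mean at most $Cs^2V_F=o(mV_F)$. It exceeds $mV_F\ge\ell^2$ with probability at most $2^{-\ell^2}$. This gives (d). ∎

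For a candidate $z$ and $e\in F\cap E_2$, put $r_e=\theta_e-b_F$ and $t_F=\sum_e\omega_er_e/\Omega_F$. With the summation conventions of (2), define
$$\begin{aligned}J(z;\omega)&=\sum_F\Big\{\sum_e\omega_er_e^2-\frac1{\Omega_F}\sum_{e\ne f}\omega_e\omega_fr_er_f\Big\}\\&=\sum_F\Big\{\sum_e\omega_e(r_e-t_F)^2+\frac{\eta s^2}{V_F}t_F^2+\sum_e\frac{\omega_e^2r_e^2}{\Omega_F}\Big\}.\end{aligned}\tag{4}$$
In particular $J\ge0$. The number $t_F$ minimizes the sum of the first two terms in the last braces.

**Lemma 2.** Condition on the labels, the sets $E_1,E_2,E_3$, and $G$ on $E_1$. Fix a candidate $z$ and positive weights with $\omega_e\le1/V_e^z$ and $\omega_e\theta_e\le C$. Let $\Xi(\omega)=\sum_{e\in E_2}\omega_e(\theta_e^2-2\theta_eG_e)$. With probability at least $1-4N^{-3N}$, either $z$ is inadmissible or
$$|\widehat J(z;\omega)-\Xi(\omega)-J(z;\omega)|\le\tfrac12J(z;\omega)+C\Lambda .$$

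*Proof.* Write $\xi_e=G_e-\theta_e$ and $x=3N\ell$. Expanding (2) gives
$$\widehat J-\Xi-J=2\sum_e\omega_e\rho_e\xi_e-\sum_FU_F,$$
where
$$\rho_e=r_e-t_F+\frac{\omega_er_e}{\Omega_F},\qquad U_F=\frac1{\Omega_F}\sum_{e\ne f}\omega_e\omega_f\xi_e\xi_f .$$

*The linear term.* We have $\omega_e|r_e|\le C$ and $\omega_e/\Omega_F\le1/(\eta s^2)\le1$. Hence $\omega_e|\rho_e|\le C/\eta$. By (4), the variance of the linear term is at most $C\sum_e\omega_e\rho_e^2\le CJ$. By Bernstein's inequality and (3), with probability at least $1-2\exp(-x)$ its absolute value is at most
$$C\sqrt{Jx}+Cx/\eta\le J/2+C\Lambda .$$

*The quadratic term.* The $U_F$ are independent and centered, and
$$\mathbb EU_F^2\le2\Big(\sum_e\omega_e^2\theta_e\Big)^2\Big/\Omega_F^2\le C.$$
Let $A_F$ be the event that the cell $F$ satisfies (1), and let $X_F=\sum_e\omega_e\xi_e$. On $A_F$ we have $\sum_e\omega_e|\xi_e|\le m+Cs^2\le2m$. Consequently, on $A_F$,
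$$|X_F|\le2m,\qquad |U_F|\le X_F^2/\Omega_F+2\beta .$$
For $0<v\le2m$ we have $v/V_F\le2\beta\Omega_F$. Bernstein's inequality then gives
$$\Pr(|X_F|>v)\le2\exp\Big(-\frac{v^2}{C\Omega_F+v/V_F}\Big)\le2\exp\Big(-\frac{v^2}{C\beta\Omega_F}\Big).$$
It follows that $\Pr(A_F,\,|U_F|>y)\le C\exp(-y/(C\beta))$ for all $y>0$.

Take $\tau=c/(\beta\ell)$ with $c$ small enough that $\Pr(A_F,\,\tau|U_F|>y)\le CN^{-10y}$. For every real $y$,
$$\exp(y)\mathbf 1_{A_F}\le1+y+y^2+\exp(y)\mathbf 1_{A_F}\mathbf 1_{y>1}.$$
Therefore $\mathbb E[\exp(\pm\tau U_F)\mathbf 1_{A_F}]\le1+C\tau^2+CN^{-10}$. Multiply over cells and apply Markov's inequality. Except with probability $2\exp(-x)$, either some $A_F$ fails or
$$\Big|\sum_FU_F\Big|\le C\frac{N^2\tau}{s^2}+\frac{x+1}\tau\le C\frac{N^2\eta}m+CN\ell^2\beta\le C\Lambda,$$
where the last step uses (3). ∎

For a set $A$ of pairs, write $\Psi(A)=\min_{a\in\mathbb R}\sum_{e\in A}(\sqrt{\theta_e}-a)^2$.

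**Lemma 3.** Suppose that Lemma 1(c) holds and that $J(z;\omega^{z,z^*})\le C\Lambda$. Then $\sum_F\Psi(F\cap E_2)\le CNs$, where $F$ ranges over the fine cells of $z$.

*Proof.* Let $a_F=\max(b_F+t_F,0)$. Within each cell, $\sum_e\omega_e\le4s^2/V_F$. Thus (4) gives
$$\sum_{F,e}\omega_e(\theta_e-a_F)^2\le C\Lambda,\qquad\sum_{F,e}\omega_er_e^2\le C\Lambda/\eta=CN^2\lambda.\tag{5}$$
Lemma 1(c) gives $1/\omega_e\le C(\theta_e+V_F)$.

Call $e$ *low* if $\theta_e<V_F/4$. If $e$ is not low, then
$$(\sqrt{\theta_e}-\sqrt{a_F})^2\le(\theta_e-a_F)^2/\theta_e\le C\omega_e(\theta_e-a_F)^2 .$$
Such pairs contribute at most $C\Lambda\le CNs$.

If $e$ is low, then $1/\omega_e\le CV_F\le C(\lambda+\omega_er_e^2)$. Indeed, either $V_F\le2\lambda$, or else $b_F>V_F/2$ and $|r_e|\ge V_F/4$. So (5) gives $\sum_{\rm low}1/\omega_e\le CN^2\lambda$. By Cauchy–Schwarz,
$$\sum_{\rm low}(\sqrt{\theta_e}-\sqrt{a_F})^2\le\sum_{\rm low}|\theta_e-a_F|\le C\sqrt{\Lambda N^2\lambda}=CNs.\qquad∎$$

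**Lemma 4.** With probability at least $1-N^{-N}$, every candidate satisfies
$$\sum_F\Psi(F)\le36\sum_F\Psi(F\cap E_2)+216N\ell .$$

*Proof.* Fix the labels and a candidate. Give the couple $\{e,f\}$ the weight $(\sqrt{\theta_e}-\sqrt{\theta_f})^2\le1$. A uniformly random maximal matching of the elements of $F$ has expected weight
$$\lfloor|F|/2\rfloor\cdot\frac{2\Psi(F)}{|F|-1}\ge\Psi(F).$$
We can therefore fix matchings within the cells whose total weight $W$ is at least $\sum_F\Psi(F)$.

Let $W'$ be the weight of the matched couples that lie in $E_2$. Then $W'\le2\sum_F\Psi(F\cap E_2)$. Each couple lies in $E_2$ independently with probability $1/9$, so $\Pr(W'<W/18)\le\exp(-W/72)$. If $W\ge216N\ell$, this probability is at most $N^{-3N}$. Otherwise the claim is immediate. A union bound over candidates finishes the proof. ∎

**Proof of Theorem 1.** Condition as in Lemma 2, and suppose that Lemma 1(a)–(c) hold. Let $z$ be any candidate and $\omega=\omega^{z,z^*}$.

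We first bound $J(z^*;\omega)$. In (4), replace $t_F$ by $\theta_f-b_F$ for some $f\in F$. Using (a), (c) and $\omega_e\le1/V_e^*\le1/\lambda$, we obtain
$$J(z^*;\omega)\le C\frac{s^2}\lambda+C\frac{N^2}{s^2}(\eta s^2\lambda+\lambda)\le C\Lambda .$$

Apply Lemma 2 to both $z$ and $z^*$ with these weights, and take a union bound over $z$. The term $\Xi(\omega)$ cancels in the difference of scores. Together with Lemma 1(d), this shows that with overall probability $1-O(N^{-2})$, every admissible $z$ satisfies
$$\widehat J(z;\omega^{z,z^*})-\widehat J(z^*;\omega^{z,z^*})\ge\tfrac12J(z;\omega^{z,z^*})-C\Lambda.\tag{6}$$
The same holds for $1-G$.

Since $J\ge0$, the regret of $z^*$ is at most $C\Lambda$. Hence so is the regret of $\widehat z$, and (6) gives $J(\widehat z;\omega^{\widehat z,z^*})\le C\Lambda$. Lemmas 3 and 4 now give $\sum_F\Psi(F)\le CNs$ for $\widehat z$, both for $\theta$ and for $1-\theta$. The theorem follows from the identity
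$$\frac1{|F|}\sum_{e,f\in F}(\sqrt{\theta_e}-\sqrt{\theta_f})^2=2\Psi(F).\qquad∎$$

**Proof of Theorem 2.** Let $\mathcal E$ be the event that Lemma 1(b) and the conclusion of Theorem 1 hold. On $\mathcal E$, every fine cell $F$ has at least $\max(T,|F|/4)$ pairs in $E_3$.

The event $\mathcal E$ and the joint law of the labels, the sets $E_r$ and $\widehat z$ are invariant under permutations of the vertices. Consequently, two targets share a fine block with probability at most $2n^2s/N$. Let $\mathcal E'$ be the part of $\mathcal E$ on which this does not happen. The same invariance gives
$$\mathbb E\Big[\mathbf 1_{\mathcal E'}\sum_{e,t}h^2(\theta_e,\theta_{f(e,t)})\Big]\le4M\,\mathbb E[\mathbf 1_{\mathcal E}H(\widehat z)]\le CMs/N,$$
where $e$ ranges over target pairs.

On $\mathcal E'$ the pairs $f(e,t)$ are all distinct, and they were selected without looking at $G$ on $E_3$. Given the labels and these selections, the output entries are therefore independent Bernoulli variables with means $\theta_{f(e,t)}$. The total variation distance between two Bernoulli product laws is at most $(\sum h^2)^{1/2}$. By Jensen's inequality,
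$$D\le C\sqrt{Ms/N}+2n^2s/N+2/N .$$
Since $D\le1$, this yields $D^2\le CMs/N$, which is the stated bound. ∎

## B Proofs for Section 3.2

The tuning parameters of Section 2.2 are not used below, and we reuse some of their symbols.

**A random graphon.** Let $K,q\ge1$ be integers and let $p\in\{0,1/2\}$. Divide $[0,1]$ into $2K$ equal *coarse intervals*. Divide the middle third of each into $q$ equal *fine intervals*. Rescale the trapezoid $\min(3x,1,3-3x)$ from $[0,1]$ to each coarse interval, and call the resulting function $\phi$. Define $\psi$ in the same way on the fine intervals, with $\psi=0$ elsewhere. Note that $\phi=1$ wherever $\psi>0$.

Coarse cells $\Gamma$ and fine cells $F$ are now products of such intervals inside $[0,\frac12]\times[\frac12,1]$. A pair $(i,j)$ lies in a cell if $(u_i,u_j)$ does. Draw independent variables $a_\Gamma\sim\mathrm{Bernoulli}(p)$ and $\sigma_F\sim\mathrm{Bernoulli}(1/2)$. Put
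$$\lambda=\frac1{24K},\qquad\delta=\frac\lambda q,\qquad\nu(x,y)=\lambda a_\Gamma\phi(x)\phi(y)+\delta\sigma_F\psi(x)\psi(y).$$
Here $\Gamma$ and $F$ are the cells containing $(x,y)$, and a term is zero if there is no such cell. The function $\nu$ is Lipschitz with constant $6K\lambda+18Kq\delta=1$. Thus $w=1-\exp(-\nu)$ belongs to $\mathcal W$.

We generate $G$ as $G_e=\mathbf 1\{\Pi_e\ge1\}$, where the $\Pi_e$ are conditionally independent Poisson variables with means $\nu_e=\nu(u_i,u_j)$. We regard $\Pi_e$ as a number of *points* at $e$. A pair is *supported* if it lies in a fine cell that contains a point.

Let $\mathcal Z$ be the set of target pairs lying in coarse cells with $a_\Gamma=0$. Let $\mathcal Y$ be the set of target pairs at which the simulator outputs at least one edge. Probabilities below include the randomness of $w$.

**Lemma 5.** Suppose that $1\le M\delta\le3$ and that the simulator has error at most $\varepsilon$. There is an absolute constant $c_0>0$ such that:

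(a) $\Pr(\mathcal Y\cap\mathcal Z\text{ contains an unsupported pair})\le2\varepsilon$.

(b) $\Pr(\text{some }G_t\text{ has an edge in }\mathcal Z)\ge\Pr(G\text{ has an edge in }\mathcal Z)+c_0$.

(c) $\Pr(\mathcal Y\cap\mathcal Z\text{ contains a supported pair }e\text{ with }\Pi_e=0)\ge c_0-3\varepsilon$.

*Proof.* (a) Condition on all labels, on $a$, on $\Pi$ and on the output. Take the first unsupported pair $e\in\mathcal Y\cap\mathcal Z$, if there is one. If $e$ lies in no fine cell, then $\theta_e=0$. Otherwise its fine cell $F$ contains no point. The likelihood of $\sigma$ factors over fine cells, and an empty cell is at least as likely under $\sigma_F=0$ as under $\sigma_F=1$. So $\theta_e=0$ with conditional probability at least $1/2$. True replicates never have an edge where $\theta_e=0$, so the simulator produces such an edge with probability at most $\varepsilon$.

(b) Let $W=\sum_{e\in\mathcal Z}\nu_e$, so that $TW\le3$. The integral of $\psi$ over either half of $[0,1]$ is $1/9$. Hence
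$$\mathbb E[TW]\ge\frac{Tn(n-1)\delta}{4\cdot81}\ge\frac1{648}.$$
The difference between the two probabilities in (b) is
$$\mathbb E[\exp(-W)-\exp(-TW)]\ge\tfrac12\exp(-3)\,\mathbb E[TW].$$

(c) By (b), with probability at least $c_0-\varepsilon$ the output has an edge in $\mathcal Z$ while $G$ has none there. Now subtract the event in (a). ∎

**Proof of Theorem 3 when $N\le cM\sqrt T$.** If $c$ is small, the assumption forces $M\ge24$. Take $p=0$, $q=1$ and $K=\lfloor M/24\rfloor$, so that $1\le M\delta\le2$.

The expected number of other pairs in the fine cell of a given target pair is at most $2N/K+N^2/K^2$. Each carries a point with probability at most $\delta$. The probability in Lemma 5(c) is therefore at most
$$n^2\delta\Big(\frac{2N}K+\frac{N^2}{K^2}\Big)\le\frac CT\Big(\frac NM+\frac{N^2}{M^2}\Big)\le C(c+c^2).$$
For small $c$ this gives $\varepsilon\ge c_0/6$. ∎

For the other case, take
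$$p=1/2,\qquad K=\lceil N^{2/3}\rceil,\qquad q=\lceil N^{1/18}\ell\rceil.\tag{7}$$
Let $\mathcal S$ be the event that every coarse interval contains at most $N^{1/3}$ labels and every fine interval contains at most $N^{1/3}/(2q)$. By Chernoff bounds, $\Pr(\mathcal S)\ge1-N^{-10}$ for large $N$.

If $u_i$ lies in a fine interval, describe it by three coordinates: its coarse interval, the index $z_i\in\{1,\dots,q\}$ of its fine interval, and its offset within that interval. Let $\mathcal F_i$ be generated by $\Pi$, the output, and all information about the labels except $z_i$. Call $i$ *uncertain* if
$$\max_z\Pr(z_i=z\mid\mathcal F_i)\le55/q .$$
The output is generated from $\Pi$, so this property depends only on $\Pi$ and the labels.

**Lemma 6.** Under (7), with probability $1-o(1)$ every vertex whose label lies in a fine interval is uncertain.

*Proof.* Fix labels in $\mathcal S$ and such a vertex $i$. By symmetry we may assume $u_i<1/2$. Let $z$ be its fine index, and let $z'$ be any other index. We compare the laws $P_z,P_{z'}$ of $\Pi$, with $a$ and $\sigma$ integrated out. Coarse cells are independent under both laws. Only the $K$ coarse cells containing pairs in row $i$ are affected by the change.

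*The likelihood of one cell.* Fix one such cell $\Gamma$. For $e=(j,k)$ write $\phi_e=\phi(u_j)\phi(u_k)$ and $\psi_e=\psi(u_j)\psi(u_k)$. These numbers do not depend on $z_i$. Put
$$\mu=\lambda\sum_{e\in\Gamma}\phi_e\le1,\qquad W_F=\delta\sum_{e\in F}\psi_e\le q^{-3}.$$
Moving $i$ from $z$ to $z'$ preserves $\mu$ and $\sum_FW_F$. It changes at most $2q$ of the $W_F$, each by at most $\kappa=N^{-1/3}q^{-2}$.

Suppose that $\Gamma$ contains the points $e_1,\dots,e_k$, listed with multiplicity. Up to a factor that does not depend on $z$, its likelihood is
$$\Big(\prod_{F\subset\Gamma}\cosh\frac{W_F}2\Big)\,Q_z,\qquad Q_z=\widetilde{\mathbb E}_z\prod_{r=1}^k\Big(a_\Gamma+\frac{\psi_{e_r}\sigma_{F(e_r)}}q\Big).$$
Under $\widetilde{\mathbb E}_z$ the variables $a_\Gamma,\sigma_F$ are independent Bernoulli variables, with means $1/(1+\exp\mu)\ge1/4$ and $1/(1+\exp W_F)$ respectively. In particular $Q_z\ge1/4$. The logarithm of the product of hyperbolic cosines changes by at most $2q\kappa q^{-3}\le2\kappa$.

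Let $B_1$ be the event that $\Gamma$ has a point in row $i$. Let $B_2$ be the event that such a point shares a fine cell with a point outside row $i$, under either $z$ or $z'$. Expanding $Q_z$ gives
$$|Q_z-Q_{z'}|\le\sum_Iq^{-|I|}\,\big|\widetilde{\mathbb E}_z\sigma_I-\widetilde{\mathbb E}_{z'}\sigma_I\big|,\qquad\sigma_I=\prod_{r\in I}\sigma_{F(e_r)},$$
where $I$ ranges over subsets of the points lying in fine cells. There are three cases.

1. If $I$ has no point in row $i$, it meets the same cells under $z$ and $z'$. The difference of expectations is at most $|I|\kappa$.
2. If $I$ has a point in row $i$ but no two points witnessing $B_2$, it meets the same number of cells under $z$ and $z'$. Each $\sigma_F$ has mean within $q^{-3}/4$ of $1/2$, so the difference is at most $|I|q^{-3}$.
3. Otherwise $B_2$ holds, $|I|\ge2$, and the difference is at most one.

For $k\le\ell\le q$ we have $\sum_I|I|q^{-|I|}\le3k/q$ and $\sum_{|I|\ge2}q^{-|I|}\le k^2/q^2$. Write $1+\zeta_\Gamma$ for the likelihood ratio of $z'$ to $z$ in this cell. On $\{k\le\ell\}$ we conclude that
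$$|\zeta_\Gamma|\le C\ell^2\big(\kappa+q^{-4}\mathbf 1_{B_1}+q^{-2}\mathbf 1_{B_2}\big).\tag{8}$$

*Combining the cells.* Since $\nu\le2\lambda\le N^{-2/3}$, counting pairs gives
$$P_z(B_1)\le N^{-1/3},\qquad P_z(B_2)\le2N^{-1/3}q^{-2}.$$
Under either law, $k$ is stochastically dominated by a Poisson variable of mean one. Hence $k>\ell$ has probability at most $N^{-10}$ for large $N$.

Let $\bar\zeta_\Gamma=\zeta_\Gamma\mathbf 1_{k\le\ell}$. These variables are independent and bounded by $C\ell^2q^{-2}$. Their means under $P_z$ equal $P_{z'}(k\le\ell)-P_z(k\le\ell)=O(N^{-10})$. By (7) and (8),
$$\sum_\Gamma\mathbb E_z\bar\zeta_\Gamma^2\le C\ell^4\big(q^{-4}+N^{1/3}q^{-6}\big)\le C\ell^{-2}.$$
Bernstein's inequality gives $|\sum\bar\zeta_\Gamma|\le1$ and $\sum\bar\zeta_\Gamma^2\le1$, except with probability $C\exp(-c\ell^2)$. Since $|\log(1+y)-y|\le y^2$ for $|y|\le1/2$, we get $|\log(P_{z'}/P_z)|\le2$ with probability at least $1-N^{-9}$.

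Take a union bound over $z'$ and $i$. The prior on $z_i$ is uniform, so every posterior probability is at most $\exp(4)/q\le55/q$. ∎

**Proof of Theorem 3 when $N^{13/18}\log N\le cM$.** By monotonicity in $N$, and by decreasing $c$, we may assume that $N$ is large and that $M\delta\ge1$ under (7). Decreasing $n$ or $T$ by one divides $M$ by at most $9/4$, and $8\delta<1$. So by monotonicity in $n,T$ we may also assume $1\le M\delta\le3$.

Consider a simulator with error at most $\varepsilon$. True replicates have at most $2M\lambda\le6q$ edges in expectation. Let $\mathcal Y'=\mathcal Y$ if $|\mathcal Y|\le q^{3/2}$, and let $\mathcal Y'=\emptyset$ otherwise. Then
$$\Pr(\mathcal Y'\ne\mathcal Y)\le\varepsilon+6q^{-1/2}.$$

Let $\mathcal G$ be the intersection of $\mathcal S$ with the event of Lemma 6. For a target pair $e=(i,j)$, let $\mathcal B_e$ be the event that $e\in\mathcal Z$, that $e$ is supported, and that $\Pi_e=0$. We claim that
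$$\Pr(\mathcal G,\ \mathcal B_e,\ e\in\mathcal Y')\le Cq^{-2}\Pr(e\in\mathcal Y').\tag{9}$$

First condition on all labels, on $\Pi$ and on the output. Suppose that the coarse cell $\Gamma$ of $e$ contains $k$ points. The event $\mathcal B_e$ requires $k\ge1$. On $\mathcal S$, for every $\sigma$, the likelihood ratio of $a_\Gamma=0$ to $a_\Gamma=1$ is at most $q^{-k}\exp\mu\le3q^{-k}$. So $e\in\mathcal Z$ has conditional probability at most $3q^{-k}$. This proves (9) for the contribution of $k\ge2$.

For $k=1$ we gain a factor $3/q$. The event $\mathcal B_e$ also requires the unique point $(i',j')$ to differ from $e$ and to lie in its fine cell. If $i'\ne i$, this forces $z_i=z_{i'}$. The point $(i',j')$, the index $z_{i'}$, the set $\mathcal Y'$ and the uncertainty of $i$ are all determined by $\mathcal F_i$. Conditioning on $\mathcal F_i$ therefore gives a further factor $55/q$. If $j'\ne j$, condition on $\mathcal F_j$ instead. This proves (9).

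Summing (9) over $e$ gives at most $Cq^{-2}\mathbb E|\mathcal Y'|\le Cq^{-1/2}$. Lemma 5(c) now yields
$$c_0-3\varepsilon\le\varepsilon+Cq^{-1/2}+\Pr(\mathcal G^c)=\varepsilon+o(1).$$
Hence $\varepsilon\ge c_0/5$ for large $N$. ∎

## C Proofs for Section 3.3

**Proof of Theorem 4.** Use the random graphon of Appendix B with $p=0$, $q=1$ and $K=\lfloor M/24\rfloor$. If $c$ is small, the assumption $N\le cM^{3/2}$ forces $M$ to be large.

Suppose that $\widehat P$ has risk at most $\varepsilon$, and draw $Y$ from $\widehat P$. The law of $(w,u,\Pi,Y)$ is then within $\varepsilon$ of that of $(w,u,\Pi,G_1,\dots,G_T)$. In particular, Lemma 5 applies.

The expected number of supported target pairs that carry an edge of a true replicate is at most
$$M\delta\cdot\delta(1+N/K)^2\le C(M^{-1}+N^2M^{-3})\le c_0/2 .$$
By Lemma 5(b), true replicates have an edge at an unsupported pair of $\mathcal Z$ with probability at least $c_0/2$. Hence $Y$ has one with probability at least $c_0/2-\varepsilon$. Lemma 5(a) gives $\varepsilon\ge c_0/6$. ∎

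**Proof of Theorem 5.** *Upper bound.* We use Proposition 2.3 of Klopp, Tsybakov and Verzelen (2017). For an undirected graph on $N'$ vertices with independent edges and probability matrix $\Theta$, it states that the $k$-block least squares estimator satisfies
$$\mathbb E\|\widehat\Theta-\Theta\|_F^2\le C\big(\|\Theta_*-\Theta\|_F^2+N'\log k+k^2\big),$$
where $\Theta_*$ is the best $k$-block approximation of $\Theta$.

Apply this to the bipartite graph on $2N$ vertices whose biadjacency matrix is $G$, breaking ties uniformly. Cut each Lipschitz interval into pieces of length at most $N^{-1/2}$. This gives $k\le C\sqrt N$ blocks with squared approximation error at most $CN$, including the missing loops. By exchangeability, $\mathbb E(\widehat\theta_e-\theta_e)^2\le C\ell/N$ for each $e$.

Clip $\widehat\theta$ to $[1/4,3/4]$ and sample $T$ graphs from it. On this range $h^2(p,p')\le C(p-p')^2$, so $D_0^2\le CM\ell/N$.

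*Lower bound.* It suffices to bound $D_0$ below by an absolute constant along any sequence with $N/M\to0$. Let $g(x)=2x-1$ and $\tau=M^{-1/2}$, and consider
$$w_\pm(x,y)=\tfrac12\big(1\pm\tau g(x)g(y)\big).$$

Given the target labels, the entries of $G$ on target pairs are independent of the remaining entries. We compare the latter with fair coins. Let $u'$ agree with $u$ on the targets and be an independent copy elsewhere. Put $y_i=g(u_i)g(u_i')$ and $X=\sum_{i>n}y_i$. For either sign, the $\chi^2$-divergence satisfies
$$1+\chi^2=\mathbb E\prod_{i\ne j,\ \max(i,j)>n}(1+\tau^2y_iy_j)\le\mathbb E\exp\big(2\tau|X|+\tau^2X^2\big),$$
where we used $\tau n\le1$. The variable $\tau X$ is centered and sub-Gaussian with variance proxy $N/M\to0$. Hence $\chi^2\to0$ uniformly in the target labels.

Let $d_t$ be the total variation distance between the laws, under $w_+$ and $w_-$, of the target labels together with $t$ replicates. By the preceding bound, the corresponding distance for the target labels together with $G$ is at most $d_1+o(1)$. Data processing and the triangle inequality give
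$$2D_0\ge d_T-d_1-o(1).$$

Put $v=n^{-2}\sum_{i\ne j\le n}g(u_i)^2g(u_j)^2$, so that $0\le v\le1$ and $\mathbb Ev\ge1/18$. Given the labels, the log likelihood ratio for $t\le T$ replicates is a sum of independent terms of size $O(\tau)$. Its mean is $\pm(2+O(\tau^2))vt/T$ and its variance is $(4+O(\tau^2))vt/T$.

The conditional total variation distance is therefore $2\Phi(\sqrt{vt/T})-1+O(\sqrt\tau)$, where $\Phi$ is the normal distribution function. This follows from the Berry–Esseen theorem when $vt/T\ge\tau$, and from the Hellinger bound otherwise. Since $T\ge2$,
$$d_T-d_1\ge2\,\mathbb E\big[\Phi(\sqrt v)-\Phi(\sqrt{v/2})\big]-o(1)\ge c\,\mathbb Ev-o(1).$$
This is bounded away from zero, which completes the proof. ∎
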